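\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ff}[1]{^{\underline{#1}}}

\begin{document}
\title{A short proof of Waters' fine structure formula for marked paths,\\
and its correction for the Poissonized Plancherel measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waters stated a formula, rational in the Catalan generating function, for the coefficient of $n^{-g}$, $g\geq1$, in the moment series of the Kerov--Markov--Krein (KMK) transform of the Poissonized Plancherel measure. The series that he computes counts Dyck paths with $g$ marked pairs of steps. We give a short proof of his formula for this series, with the same range of summation, by cutting a path at its first return. We also show that the coefficients are nonnegative integers. The path series is not the moment series, however, and for the moments the formula as printed fails for every $g\geq 1$. We prove that it becomes true when the upper limit of summation $3g-1$ is replaced by $5g-1$, and that no smaller limit will do.
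\end{abstract}

\section{Introduction}
Large random partitions have much in common with the spectra of large random matrices. The partition counterpart of the Gaussian Unitary Ensemble (GUE) is the Poissonized Plancherel measure
\[
P_n(\lambda)=e^{-n}\,n^{|\lambda|}\left(\frac{\dim\lambda}{|\lambda|!}\right)^2 ,
\]
where $\dim\lambda$ is the number of standard Young tableaux of shape $\lambda$. To compare the two, one attaches a probability measure on $\mathbb{R}$ to each partition. The box $\square$ in row $i$ and column $j$ has content $\ct\square=j-i$, and Kerov's transition measure $\nu_\lambda$ is defined from the boxes that can be removed from or added to $\lambda$:
\begin{equation}\label{nu}
\int\frac{\dd\nu_\lambda(s)}{z-s}
=\frac{\prod_{\square\text{ removable}}(z-\ct\square)}{\prod_{\square\text{ addable}}(z-\ct\square)} .
\end{equation}
The KMK transform $\mu_\lambda$ is the image of $\nu_\lambda$ under $s\mapsto s/\sqrt n$.\footnote{The constants printed in the definition in \cite{Waters} differ from these. We use the standard ones, which give the properties required there: $\mu_\lambda$ is a probability measure, and its limit is the semicircle law on $[-2,2]$.} Like the spectral measure of the GUE, it tends to the semicircle law, whose moments have the generating function
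\[
c=\frac{1-\sqrt{1-4x^2}}{2x^2}=1+x^2+2x^4+5x^6+\cdots .
\]

Waters \cite{Waters} studied the corrections to this limit,
\[
\Psi_g=[n^{-g}]\;\E\left[\int\frac{\dd\mu_\lambda(s)}{1-xs}\right].
\]
The expectation is read as a formal series in $x$; its coefficients are polynomials in $n^{-1}$. His calculation is carried out with lattice paths. A \emph{$g$-marking} of a Dyck path is a set of $g$ disjoint pairs, each made of a down step and a later up step. Equivalently, it is a placement of $g$ nonattacking rooks on the Young diagram above the path. Let $R_g(k)$ be the number of $g$-marked Dyck paths with $2k$ steps, and put
\[
\Phi_g=\sum_{k\geq0}R_g(k)\,x^{2k}.
\]
Waters identifies $\Psi_g$ with $\Phi_g$ in \cite[(15)]{Waters}, and from then on his argument and his table concern $\Phi_g$. For this series his main theorem is the following, with ``rational numbers'' in place of ``nonnegative integers''.

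\begin{theorem}\label{paths}
For every $g\geq1$ there are nonnegative integers $\theta_g(k)$ such that the generating function of $g$-marked Dyck paths is
\[
\Phi_g=\frac{c}{(2-c)^g}\sum_{k=g+1}^{3g-1}\theta_g(k)\left(\frac{c-1}{2-c}\right)^k .
\]
\end{theorem}

Our main purpose is to give a short proof of Theorem \ref{paths}. It consists of a recurrence in one variable (Section \ref{recSection}) and a count of degrees and zeros (Section \ref{proofSection}). The recurrence can be run by hand. It gives the following values, which agree with the table in \cite{Waters}:
\[
\begin{array}{c|ccccccc}
\theta_g(k)&k=2&3&4&5&6&7&8\\ \hline
g=1&1\\
g=2&&1&14&15\\
g=3&&&1&64&565&1122&630
\end{array}
\]

Theorem 1 of \cite{Waters} is printed as a statement about $\Psi_g$, and in that form it is false. The identification $\Psi_g=\Phi_g$ already fails at the sixth moment, as we check in Section \ref{opSection}. The correct statement for the moments differs in its upper limit.

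\begin{theorem}\label{moments}
For every $g\geq1$ there are rational numbers $\vartheta_g(k)$ such that
\[
\Psi_g=\frac{c}{(2-c)^g}\sum_{k=g+1}^{5g-1}\vartheta_g(k)\left(\frac{c-1}{2-c}\right)^k ,
\qquad
\vartheta_g(5g-1)=\frac{(6g-2)!}{12^g\,g!\,(3g-1)!}.
\]
In particular $\Psi_g$ has no such expression with upper limit $3g-1$.
\end{theorem}

Theorem \ref{moments} is proved in Sections \ref{momentSection} and \ref{psiSection}, which are not needed for Theorem \ref{paths}.

\section{Fine structure for maps and Plancherel averages}\label{earlier}
The model for both theorems comes from the enumeration of maps with one face by Harer and Zagier \cite{HZ}. As recalled in \cite[Section 2]{Waters}, for $g\geq 1$ the coefficient of $n^{-2g}$ in the moment series of the GUE is
\[
\frac{c}{(2-c)^2}\sum_{k=2g}^{6g-3}\ell_g(k)\left(\frac{c-1}{2-c}\right)^k ,
\]
where $\ell_g(k)$ counts rooted one-face maps of genus $g$ with $k$ edges and all valences at least $3$. This has a pole of order $6g-1$ at $c=2$. By Theorem \ref{moments} so does $\Psi_g$, while the pole of $\Phi_g$ has order at most $4g-1$.

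The only earlier proof of the formula for $\Phi_g$ that we know is that of Waters, who took marked paths from the expansion of Moll \cite{Moll}. He cuts a path at its marked up steps. The pieces then begin and end at arbitrary heights, so the proof needs a kernel in three variables, a product of $g$ transfer operators, and the evaluation of nested sums to control their action. We cut at the first return instead. Both pieces are again Dyck paths, and heights never enter. This decomposition is classical. The subsequent step, an induction on orders of zeros and poles after a rationalizing substitution, is familiar from map enumeration; see for instance \cite{Ercolani,KZ}.

Theorem \ref{moments} rests on an exact formula that is not new. Equation (\ref{MN}) below is a generating function form of the identity of Fujii, Kanno, Moriyama and Okada \cite{FKMO},
\[
\sum_{|\lambda|=N}\frac{(\dim\lambda)^2}{N!}\sum_{\square\in\lambda}\ \prod_{i=0}^{j-1}\big((\ct\square)^2-i^2\big)=\frac{(2j)!}{(j+1)!}\binom{N}{j+1},
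\]
which they used to expand the moments of the signed corner measure. For completeness we prove (\ref{MN}) with Stanley's up and down operators \cite{Stanley}. Operators of this kind were applied to Plancherel averages by Olshanski \cite{Olshanski} and by Han and Xiong \cite{HX}, who also reprove the identity above.

\section{The operator formula and marked paths}\label{opSection}
We first explain where $\Phi_g$ comes from and why it differs from $\Psi_g$. Let $V_1$ be multiplication by a variable $v$, and let $V_{-1}=n^{-1}\partial_v$. Let $L$ be the matrix indexed by $\{0,1,2,\dots\}$ whose only nonzero entries are $L_{i,i+1}=V_1$ and $L_{i+1,i}=V_{-1}$. The expression for the $2k$th moment in \cite[(13)]{Waters} is the left side of
\begin{equation}\label{op}
e^{-nv}\,(L^{2k})_{00}\,e^{nv}\Big|_{v=1}=\sum_{g\geq0}R_g(k)\,n^{-g}.
\end{equation}
To prove (\ref{op}), expand $(L^{2k})_{00}$ over Dyck paths, with $V_1$ for an up step and $V_{-1}$ for a down step. By the product rule, each $V_{-1}$ either acts on the exponential and gives $1$, or removes a factor $v$ to its right and gives $n^{-1}$. No factor is removed twice, so the terms are indexed by markings. This is the usual link between normal ordering and rook numbers \cite{Varvak}.

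For $k=3$ the right side of (\ref{op}) is $5+8n^{-1}+n^{-2}$. If this were the expected sixth moment of $\mu_\lambda$, that of $\nu_\lambda$ would be $n+8n^2+5n^3$. But (\ref{nu}) gives
\[
\nu_\emptyset=\delta_0,\qquad \nu_{(1)}=\tfrac12\delta_1+\tfrac12\delta_{-1},\qquad
\nu_{(2)}=\tfrac13\delta_2+\tfrac23\delta_{-1},
\]
and $\nu_{(1,1)}$ is the reflection of $\nu_{(2)}$. The sixth moments for $|\lambda|=0,1,2$ are thus $0,1,22$, and as $n\to0$,
\[
\E\left[\int s^6\dd\nu_\lambda(s)\right]=e^{-n}\big(n+11n^2+O(n^3)\big)=n+10n^2+O(n^3).
\]

The discrepancy comes from truncating the matrix of Nazarov and Sklyanin \cite{NS}, on which Moll's expansion is based. That matrix has an entry $V_{j-i}$ in every position with $i\neq j$, and $[V_{-k},V_k]=k/n$. The Plancherel specialization sends $V_2,V_3,\dots$ to zero, but their commutators survive. The missing $2n^{-1}$ is the contribution of the word $V_1^2V_{-2}V_2V_{-1}^2$.

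\section{Generating functions for marked paths}\label{recSection}
Put $u=x^2$ and $\cE=u\partial_u$, and write $y\ff r=y(y-1)\cdots(y-r+1)$ for a number or an operator $y$. We have $\Phi_0=c=1+uc^2$.

A nonempty Dyck path factors uniquely as $\nearrow p\searrow q$, where $p$ and $q$ are Dyck paths, say with $2i$ and $2j$ steps. The first step is never marked. A marking therefore consists of $a$ pairs inside $p$, $b$ pairs inside $q$, and $r$ pairs joining a down step of $p\searrow$ to an up step of $q$. Once the first two kinds are chosen, $i+1-a$ down steps and $j-b$ up steps are available for the third, which can be chosen in $(i+1-a)\ff r\,(j-b)\ff r/r!$ ways. Hence for $g\geq1$,
\begin{equation}\label{firstReturn}
\Phi_g=u\sum_{a+b+r=g}\frac1{r!}\,\big[(\cE+1-a)\ff r\,\Phi_a\big]\,\big[(\cE-b)\ff r\,\Phi_b\big].
\end{equation}

We pass to the variable of Theorem \ref{paths}, $t=(c-1)/(2-c)=u+O(u^2)$. From $uc^2=c-1$ we get
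\begin{equation}\label{t}
1+t=\frac1{2-c},\qquad 1+2t=\frac{c}{2-c}=\frac1{1-2uc},\qquad \frac{uc^2}{1-2uc}=ct .
\end{equation}
Applying $\cE$ to $c=1+uc^2$ gives $\cE c=ct$, and so $\cE t=ct/(2-c)^2=t(1+t)(1+2t)$. Therefore
\[
\cE\big(c\,Q(t)\big)=c\,(\cD Q)(t),\qquad\text{where}\quad \cD=t+t(1+t)(1+2t)\,\partial_t .
\]
Define power series $Q_g$ by $\Phi_g=c\,Q_g(t)$. The terms of (\ref{firstReturn}) with $a=g$ or $b=g$ add up to $2uc\,\Phi_g$. Moving them to the left and using the last identity of (\ref{t}), we obtain
\begin{equation}\label{rec}
Q_0=1,\qquad
Q_g=t\sum_{\substack{a+b+r=g\\ a,b<g}}\frac1{r!}\,\big[(\cD+1-a)\ff r\,Q_a\big]\,\big[(\cD-b)\ff r\,Q_b\big].
\end{equation}

\section{The first two terms}
For $g=1$ the only term of (\ref{rec}) is $(a,b,r)=(0,0,1)$. Since $\cD1=t$, we find
\[
Q_1=t\cdot(1+t)\cdot t,\qquad \Phi_1=\frac{c(c-1)^2}{(2-c)^3}.
\]
For $g=2$ the terms $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ and $(0,0,2)$ give, in that order,
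\begin{align*}
Q_2&=t^3(1+t)^2\big[t^2+(2t+6t^2)+(1+8t+6t^2)+(4t+2t^2)\big]\\
&=t^3(1+t)^2(1+14t+15t^2).
\end{align*}
Each term separately has the required form. We show next that this is so for all $g$.

\section{Rational expressions for the path series}\label{proofSection}
We now prove Theorem \ref{paths}. Since $1+t=1/(2-c)$, its formula says that for $g\geq1$,
\begin{equation}\label{claim}
Q_g\text{ is a polynomial of degree at most }4g-1\text{, divisible by }t^{g+1}(1+t)^g .
\end{equation}
By the definition of $\cD$,
\begin{equation}\label{D}
\cD\big(t^i(1+t)^j\big)=t^i(1+t)^j\,\big[\,i+(3i+j+1)t+2(i+j)t^2\,\big].
\end{equation}
The bracket equals $i$ at $t=0$ and $j-1$ at $t=-1$. So on polynomials, for every $m\geq0$:
\begin{itemize}
\item[(i)] $\cD-m$ sends multiples of $t^m$ to multiples of $t^{m+1}$;
\item[(ii)] $\cD+1-m$ sends multiples of $(1+t)^m$ to multiples of $(1+t)^{m+1}$;
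\item[(iii)] $\cD$ raises degrees by at most two, and $\cD1=t$.
\end{itemize}
In particular $\cD$ preserves divisibility by $t^m$ and by $(1+t)^m$.

Assume (\ref{claim}) for all positive indices below $g$. Then $t^a(1+t)^a$ divides $Q_a$ for all $0\leq a<g$. Consider the two factors in a term of (\ref{rec}),
\[
A=(\cD+1-a)\ff r\,Q_a,\qquad B=(\cD-b)\ff r\,Q_b .
\]
Applying (ii) with $m=a,\dots,a+r-1$, and (i) with $m=b,\dots,b+r-1$, gives
\[
t^a(1+t)^{a+r}\mid A,\qquad t^{b+r}(1+t)^b\mid B .
\]
By (iii), $\deg A\leq4a+2r-1$. This includes the case $a=0$, because then $b<g$ forces $r\geq1$, and the first operator takes $Q_0=1$ to a linear polynomial. Likewise $\deg B\leq4b+2r-1$. As $a+b+r=g$, the product $tAB$ is divisible by $t^{g+1}(1+t)^g$ and has degree at most $4g-1$. This proves (\ref{claim}), and with it Waters' formula with rational coefficients.

It remains to prove the additional assertion that the $\theta_g(k)$ are nonnegative integers. They are integers because $\Phi_g/(c(1+t)^g)$ lies in $\mathbb Z[[u]]=\mathbb Z[[t]]$. For the sign, let $K_{m,j}$ be the set of nonnegative linear combinations of the $t^i(1+t)^j$ with $i\geq\max(m,0)$. By (\ref{D}), $\cD-m$ maps $K_{m,j}$ into $K_{m+1,j}$. Also by (\ref{D}),
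\[
(\cD+1-j)\big(t^i(1+t)^j\big)=t^i(1+t)^{j+1}\big[(i+1-j)+2(i+j)t\big],
\]
so $\cD+1-j$ maps $K_{j-1,j}$ into $K_{j,j+1}$. Suppose that $Q_a\in K_{a,a}$ for all $a<g$, as holds for $a=0$. Then $A\in K_{a+r-1,a+r}$ and $B\in K_{b+r,b}$, so $Q_g/(1+t)^g$ has nonnegative coefficients. With (\ref{claim}) this gives $Q_g\in K_{g,g}$ and completes the induction. \qed

\section{Exact moments of the KMK transform}\label{momentSection}
We use two classical facts about a partition $\lambda$ of $N$. The first is the pair of branching rules
\[
\sum_{\square\text{ addable}}\dim(\lambda+\square)=(N+1)\dim\lambda,\qquad
\sum_{\square\text{ removable}}\dim(\lambda-\square)=\dim\lambda\quad(N\geq1).
\]
The second is Kerov's form of the hook formula \cite{Kerov}: for each addable box, $\nu_\lambda$ has mass $\dim(\lambda+\square)/((N+1)\dim\lambda)$ at $\ct\square$. Together they show that adding a box chosen according to $\nu_\lambda$ turns the Plancherel measure $(\dim\lambda)^2/N!$ into the Plancherel measure on partitions of $N+1$.

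Fix a real number $z$, and put $\kappa=e^z-2+e^{-z}$. Let $M_N$ and $W_N$ be the Plancherel averages, over partitions of $N$, of
\[
\int e^{zs}\dd\nu_\lambda(s)\qquad\text{and}\qquad
w(\lambda)=\sum_{\square\text{ addable}}e^{z\ct\square}-\sum_{\square\text{ removable}}e^{z\ct\square}
\]
respectively. When a box of content $s$ is added, it changes from addable to removable. On each of the diagonals $s\pm1$, either an addable box appears or a box ceases to be removable. So $w$ increases by $\kappa e^{zs}$, and averaging gives
\begin{equation}\label{W}
W_{N+1}-W_N=\kappa M_N,\qquad W_0=1 .
\end{equation}

For a second relation, take the partitions as an orthonormal basis and set
\[
U\lambda=\sum_{\square\text{ addable}}e^{z\ct\square}(\lambda+\square),\qquad
D\lambda=\sum_{\square\text{ removable}}(\lambda-\square),\qquad
\xi_N=\sum_{|\lambda|=N}(\dim\lambda)\,\lambda .
\]
The branching rules say that $D\xi_N=N\xi_{N-1}$ and $D^*\xi_N=\xi_{N+1}$. Kerov's formula says that $\langle\xi_{N+1},U\xi_N\rangle=(N+1)!\,M_N$. Adding one box and removing a different one can be done in either order, so $(DU-UD)\lambda=w(\lambda)\lambda$. Evaluating $\langle\xi_N,(DU-UD)\xi_N\rangle/N!$ in two ways yields
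\begin{equation}\label{M}
(N+1)M_N-NM_{N-1}=W_N ,
\end{equation}
where the second term is absent for $N=0$.

Equations (\ref{W}) and (\ref{M}) determine both sequences. By Pascal's rule and $(N+1)\binom Nj=(j+1)\binom{N+1}{j+1}$, their solution is
\begin{equation}\label{MN}
W_N=\sum_{j\geq0}\binom Nj\frac{\kappa^j}{j!},\qquad
M_N=\sum_{j\geq0}\binom Nj\frac{\kappa^j}{(j+1)!}.
\end{equation}
If $N$ is Poisson with mean $n$, then $\binom Nj$ has mean $n^j/j!$. All terms are nonnegative, so
\begin{equation}\label{mgf}
\E\left[\int e^{zs}\dd\nu_\lambda(s)\right]=\sum_{j\geq0}\frac{(n\kappa)^j}{j!\,(j+1)!}.
\end{equation}

\section{Rational expressions for the moment series}\label{psiSection}
Finally we prove Theorem \ref{moments}. Let $q_g(j)=[z^{2g}](\kappa/z^2)^j$. Since $\kappa/z^2=1+z^2/12+\cdots$, the binomial theorem shows that $q_g$ is a polynomial of degree $g$ with rational coefficients and leading coefficient $1/(12^gg!)$. For $g\geq1$ it vanishes at $0$.

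The series (\ref{mgf}) converges for every $z$, so the moments can be read from its Taylor coefficients. The odd moments vanish, and
\[
\E\left[\int s^{2m}\dd\mu_\lambda(s)\right]=\sum_{g=0}^m\frac{(2m)!\;q_g(m-g)}{(m-g)!\,(m-g+1)!}\;n^{-g}.
\]
Thus for $g\geq1$,
\[
\Psi_g=\sum_{m\geq0}\binom{2m}{m}\,p_g(m)\,u^m,\qquad p_g(m)=m\ff g\;m\ff{g-1}\;q_g(m-g).
\]
The polynomial $p_g$ has degree $3g-1$ and vanishes at $m=0,1,\dots,g$. Hence
\[
p_g(m)=\sum_{k=g+1}^{3g-1}\alpha_k\,m\ff k,\qquad \alpha_k\in\mathbb Q,\qquad \alpha_{3g-1}=\frac1{12^gg!}.
\]
By (\ref{t}) we have $(1-4u)^{-1/2}=1+2t=c(1+t)$, and therefore $u/(1-4u)=t(1+t)$. It follows that
\[
\sum_{m\geq0}\binom{2m}{m}m\ff k\,u^m=u^k\partial_u^k\,(1-4u)^{-1/2}=\frac{(2k)!}{k!}\;c\,t^k(1+t)^{k+1},
\]
and so
\begin{equation}\label{psi}
\Psi_g=\frac{c}{(2-c)^g}\sum_{k=g+1}^{3g-1}\alpha_k\,\frac{(2k)!}{k!}\;t^k(1+t)^{k+1-g}.
\end{equation}
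The sum is a polynomial in $t$ divisible by $t^{g+1}$. Its degree is exactly $5g-1$, with the leading coefficient stated in Theorem \ref{moments}. The expansion of a series in powers of $t$ is unique, so the upper limit cannot be lowered. \qed

\medskip
For $g=1$ we have $p_1(m)=m(m-1)/12$, and (\ref{psi}) gives
\[
\Psi_1=\frac{c(c-1)^2}{(2-c)^5}=x^4+10x^6+\cdots,\qquad\text{while}\qquad
\Phi_1=\frac{c(c-1)^2}{(2-c)^3}=x^4+8x^6+\cdots .
\]
These are the two values found directly in Section \ref{opSection}.

\end{document}
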